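# Asymptotic normality of estimates of Bergsma's covariance: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kappara, Bose and Bhattacharjee showed that three estimates $\hat\kappa$, $\tilde\kappa$ and $\kappa^*$ of Bergsma's covariance $\kappa(X,Y)$ have a common normal limit under dependence, provided $X$, $Y$ and $XY$ have finite second moments.

We find a necessary and sufficient condition for the asymptotic normality of each estimate. No moment is assumed, the centering is arbitrary, and $X$, $Y$ may be vectors, so the results cover the biased and unbiased sample distance covariance. The rate may be $\sqrt n$ or any regularly varying sequence with index in $(0,1)$.

The three conditions are strictly nested. At rate $\sqrt n$, marginal moments of orders $p_1$ and $p_2$ suffice exactly when $1/p_1+1/p_2\le 3/2$. We also show that the limiting variance is positive for every dependent pair of real variables with a joint density, and we estimate it consistently.

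## 1 Introduction

The covariance $\kappa(X,Y)$ of Bergsma (2006) vanishes exactly when $X$ and $Y$ are independent. It equals one quarter of the squared distance covariance of Székely, Rizzo and Bakirov (2007). Bergsma gave two estimates, $\hat\kappa$ and $\tilde\kappa$, and found their null limits. Kappara, Bose and Bhattacharjee (2022) added a third estimate $\kappa^*$, and proved that all three are asymptotically normal when the variances and $\mathbb E[X^2Y^2]$ are finite. Section 2 recalls this result.

Weaker sufficient conditions are known for distance covariance. Second moments are used by Edelmann, Richards and Vogel (2020) and by Edelmann, Terzer and Richards (2022). Serially dependent data are treated by Dette and Kroll (2024) and by Diz-Castro, Febrero-Bande and González-Manteiga (2026). The latter use a Hilbert space central limit theorem, which for i.i.d. data needs only the integrability of $|X|$, $|Y|$ and $|X||Y|$. For general $U$- and $V$-statistics of order two with a square integrable first projection, moments of order $4/3$ for the kernel and $2/3$ for its diagonal suffice; see Koroljuk and Borovskich (1994) and Alberink and Bentkus (2001). The same exponents appear below. All these results are sufficient conditions. Our aim is to identify exactly the joint laws for which each estimate is asymptotically normal.

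In Section 3 we write all the estimates in terms of three $U$-statistics built from a Hilbert space embedding.

Section 4 contains the main results, Theorems 2 and 3. Most of the work lies in the converse, where no expansion is available at the outset. We show that certain pairs of large observations always have a positive interaction in the estimate. If such pairs are too frequent, they produce Poisson tails, which a normal limit cannot have. Randomization was used to prove a converse limit theorem for degenerate $U$-statistics by Giné and Zinn (1994), and our switching argument is in that spirit.

Section 5 gives the sharp moment conditions, the results on the limiting variance, and examples that separate the estimates. Section 6 concludes. The classical facts that we use are collected in Appendix A.

## 2 Bergsma's covariance and its estimates

Let $Z_i=(X_i,Y_i)$ be i.i.d. copies of $Z=(X,Y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. **Our only standing assumption is that neither $X$ nor $Y$ is almost surely constant.** Otherwise all the estimates vanish.

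We write $|x|$ for the Euclidean norm and $[x]:=1+|x|$. A bar denotes a sample mean, and $\operatorname{av}$ denotes an average over tuples of distinct indices. The positive constants $c,C$ may depend on the law of $Z$ and may change from line to line.

Bergsma's kernel for $X$ is
$$h_1(x,x'):=-\tfrac12\,\mathbb E\big(|x-x'|-|x-X_2|-|X_1-x'|+|X_1-X_2|\big),$$
and $h_2$ is defined in the same way from $Y$. Put
$$\kappa:=\mathbb E[h_1(X_1,X_2)h_2(Y_1,Y_2)],\qquad \psi(x,y):=\mathbb E[h_1(x,X)h_2(y,Y)]-\kappa .$$
We shall see that these exist as soon as $\mathbb E([X][Y])^{1/2}<\infty$. We abbreviate $\mathbb E\psi(Z)^2$ to $\mathbb E\psi^2$.

Let $X_{ij}:=|X_i-X_j|$, $X_{i\cdot}:=n^{-1}\sum_jX_{ij}$ and $X_{\cdot\cdot}:=n^{-1}\sum_iX_{i\cdot}$. Set
$$\hat h_{1,ij}:=-\tfrac12\big(X_{ij}-X_{i\cdot}-X_{j\cdot}+X_{\cdot\cdot}\big),\qquad \tilde h_{1,ij}:=-\tfrac12\Big(X_{ij}-\tfrac n{n-1}(X_{i\cdot}+X_{j\cdot}-X_{\cdot\cdot})\Big),$$
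and define $Y_{ij}$, $\hat h_{2,ij}$, $\tilde h_{2,ij}$ likewise. Consider the $U$-statistics
$$U_{1n}=\operatorname{av}X_{ij},\quad U_{2n}=\operatorname{av}Y_{ij},\quad U_{12n}=\operatorname{av}X_{ij}Y_{ij},\quad U_{3n}=\operatorname{av}X_{ij}Y_{ik},\quad U_{4n}=\operatorname{av}X_{ij}Y_{kl}.$$
The three estimates are
$$\hat\kappa:=n^{-2}\sum_{i,j}\hat h_{1,ij}\hat h_{2,ij},\qquad \tilde\kappa:=\operatorname{av}\tilde h_{1,ij}\tilde h_{2,ij},\qquad \kappa^*:=\tfrac14(U_{12n}-2U_{3n}+U_{1n}U_{2n}).$$
We also treat the unbiased estimate $\kappa_U:=\frac14(U_{12n}-2U_{3n}+U_{4n})$ of Székely and Rizzo (2014). Throughout, $T_n$ denotes one of these four estimates.

**Theorem 1** (Kappara, Bose and Bhattacharjee, 2022). *Let $X,Y$ be real valued, with finite variances and $\mathbb E[X^2Y^2]<\infty$. Then $\sqrt n(T_n-\kappa)$ has the same centered normal limit for $T_n=\hat\kappa,\tilde\kappa,\kappa^*$.*

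## 3 A Hilbert space view of the estimates

### 3.1 An expression for $\kappa$

The material in this subsection is known; see Lyons (2013), Sejdinovic et al. (2013) and Janson (2019). By Schoenberg (1938), every Euclidean space admits a map $\phi$ into a separable Hilbert space with $\phi(0)=0$ and $\|\phi(x)-\phi(x')\|^2=|x-x'|$. Put
$$\begin{aligned}\Gamma(x_1,x_2;x_3,x_4)&:=\langle\phi(x_1)-\phi(x_2),\phi(x_3)-\phi(x_4)\rangle\\&=\tfrac12\big(|x_1-x_4|+|x_2-x_3|-|x_1-x_3|-|x_2-x_4|\big),\end{aligned}\tag{3.1}$$
and $K(x,x'):=\langle\phi(x),\phi(x')\rangle=\frac12(|x|+|x'|-|x-x'|)$. The triangle inequality gives
$$|\Gamma|\le|x_1-x_2|\wedge|x_3-x_4|,\qquad \Gamma\ge-|x_1-x_3|,\qquad 0\le K(x,x')\le|x|\wedge|x'|.\tag{3.2}$$

Suppose $\mathbb E([X][Y])^{1/2}<\infty$. Then the following Bochner integrals exist:
$$\nu_1:=\mathbb E\phi(X),\quad \nu_2:=\mathbb E\phi(Y),\quad \Delta:=\mathbb E\zeta,$$
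where $\xi:=\phi(X)-\nu_1$, $\eta:=\phi(Y)-\nu_2$ and $\zeta:=\xi\otimes\eta$. By (3.1), $h_1(x,x')=\langle\phi(x)-\nu_1,\phi(x')-\nu_1\rangle$, and similarly for $h_2$. Hence
$$\kappa=\|\Delta\|^2,\qquad \psi(Z)=\langle\zeta-\Delta,\Delta\rangle,\qquad \hat\kappa=\|\hat\Delta\|^2,\quad\text{where }\hat\Delta:=\bar\zeta-\bar\xi\otimes\bar\eta.\tag{3.3}$$
In particular, $\psi(Z)$ is integrable with mean zero.

On the line we may take $\phi(x)(s)=1\{x>s\}-1\{0>s\}$ in $L^2(\mathbb R)$. Then $\Delta=F_{12}-F_1F_2$, where $F_{12}$ is the joint distribution function and $F_1,F_2$ are its marginals.

### 3.2 Relation between the four estimates

No moment is needed here. Let $e_{ij}:=(\phi(X_i)-\phi(X_j))\otimes(\phi(Y_i)-\phi(Y_j))$, and
$$A_2:=\operatorname{av}\|e_{ij}\|^2,\qquad A_3:=\operatorname{av}\langle e_{ij},e_{ik}\rangle,\qquad A_4:=\operatorname{av}\langle e_{ij},e_{kl}\rangle .$$

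**Lemma 1.** *For $n\ge4$ we have $4\kappa_U=A_4$, and*
$$\begin{aligned}4\hat\kappa&=\frac{n-1}{n^3}\big\{(n-2)(n-3)A_4+4(n-2)A_3+2A_2\big\},\\ 4\tilde\kappa&=\frac{n-2}{n(n-1)^2}\big\{(n+1)(n-3)A_4+4A_3-A_2\big\},\\ 4\kappa^*&=\frac{(n-2)(n-3)}{n(n-1)}A_4+\frac8nA_3-\frac2nA_2 .\end{aligned}$$

*Proof.* Expanding by (3.1) gives
$$A_2=U_{12n},\qquad 4A_3=3U_{12n}-2U_{3n},\qquad A_4=U_{12n}-2U_{3n}+U_{4n}.$$
The formula for $\hat\kappa$ follows on expanding $\hat\kappa=\|(2n^2)^{-1}\sum_{i\ne j}e_{ij}\|^2$. Counting common indices, we get
$$n(n-1)U_{1n}U_{2n}=(n-2)(n-3)U_{4n}+4(n-2)U_{3n}+2U_{12n},$$
so that
$$U_{1n}U_{2n}=\frac{(n-2)(n-3)}{n(n-1)}A_4-\frac{4(n-2)}nA_3+\frac{2(n-1)}nA_2 .$$
Substitute these expressions into the definition of $\kappa^*$ and into
$$4\tilde\kappa=\Big(1-\frac{2n}{(n-1)^2}\Big)U_{12n}-\frac{2n(n-2)}{(n-1)^2}U_{3n}+\frac{n+1}{n-1}U_{1n}U_{2n}.$$
This last identity is from Kappara, Bose and Bhattacharjee (2022, Section 3.3). It uses only that the arrays $(X_{ij})$ and $(Y_{ij})$ are symmetric with zero diagonal. ∎

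Thus in every case
$$T_n=\lambda_4A_4+\lambda_3A_3+\lambda_2A_2,\qquad \lambda_4=\tfrac14+O(n^{-1}),\quad 0\le\lambda_3=O(n^{-1}),\quad \lambda_2=O(n^{-1}).\tag{3.4}$$

## 4 Asymptotic behavior of the estimates

### 4.1 Necessary and sufficient conditions

For $k=1,2,3$ let
$$M_k:=\min_{i\le k}\,[X_i]\cdot\min_{i\le k}\,[Y_i].$$
For $n\ge2$, define the upper quantile and the Winsorized mean
$$q_X(n):=\inf\{t:\mathbb P([X]>t)\le1/n\},\qquad m_X(n):=\mathbb E\big([X]\wedge q_X(n)\big).$$
Define $q_Y$ and $m_Y$ likewise.

**Theorem 2.** *The following statements are equivalent.*

*(i) There are constants $b_n$ and $\sigma\ge0$ such that $\sqrt n(T_n-b_n)\xrightarrow{D}N(0,\sigma^2)$.*

*(ii) The tail condition for $T_n$ in the table holds, and $\mathbb E\psi^2<\infty$.*

| Estimate | Tail condition, as $t,n\to\infty$ |
|---|---|
| $\tilde\kappa$, $\kappa_U$ | $t^{4/3}\,\mathbb P(M_2>t)\to0$ |
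| $\hat\kappa$ | $t^{2/3}\,\mathbb P(M_1>t)\to0$ |
| $\kappa^*$ | $t^{2/3}\,\mathbb P(M_1>t)\to0$ and $m_X(n)m_Y(n)=o(\sqrt n)$ |

*In that case one may take $b_n=\kappa$, and $\sigma^2=4\,\mathbb E\psi^2$.*

**Remark 4.1.** Each tail condition ensures that $\kappa$ and $\psi$ exist (Lemma 2). If $X$ and $Y$ have finite means, the condition on $m_Xm_Y$ is automatic, and $\mathbb E\psi^2<\infty$ is equivalent to $\mathbb EM_3^2<\infty$ (Theorem 4).

We prove Theorem 2 together with its analogue for other rates. Let $a_n>0$ be regularly varying with index in $(-1,0)$, and put $t_n:=n^2a_n$. The index of $t_n$ is $1/\theta$ for some $\theta\in(1/2,1)$. Fix a positive function $r$, regularly varying with index $-\theta$, such that $r(t_n)\sim1/n$. Consider the conditions
$$\mathbb P(M_1>t)=o(r(t)),\tag{C1}$$
$$\mathbb P(M_2>t)=o(r(t)^2),\tag{C2}$$
$$m_X(n)\,m_Y(n)=o(na_n).\tag{C3}$$
The *tail condition for $T_n$* is (C2) for $\tilde\kappa$ and $\kappa_U$, (C1) for $\hat\kappa$, and (C1) together with (C3) for $\kappa^*$. When $a_n=n^{-1/2}$ we have $r(t)\sim t^{-2/3}$, and we recover the table. Note that (C1) implies (C2), since $M_2\le[X_1][Y_1]\wedge[X_2][Y_2]$.

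**Theorem 3.** *There are constants $b_n$ with $(T_n-b_n)/a_n\xrightarrow{D}N(0,1)$ if and only if the tail condition for $T_n$ holds, the function $v(t):=\mathbb E[\psi(Z)^2;|\psi(Z)|\le t]$ is slowly varying, and $4v(na_n)\sim na_n^2$. In that case one may take $b_n=\kappa$, and the index of $a_n$ is $-1/2$.*

### 4.2 Linear expansions

We repeatedly use the inequality
$$\mathbb P([X]\ge s,[Y]\ge u)\le\mathbb P(M_2\ge su)^{1/2},\qquad s,u>0.\tag{4.1}$$

**Lemma 2.** *Assume (C2). Then $\mathbb EM_1^p<\infty$ for $0<p<\theta$, and*
$$\mathbb P([X][Y]^\gamma>t)=o(r(t))\qquad\text{for }0\le\gamma<1.$$
*Moreover $q_X(n)=o(t_n)$ and $m_X(n)=o(na_n)$. The same holds with $X$ and $Y$ interchanged.*

*Proof.* By (4.1), $\mathbb EM_1^p\le C\sum_{i,j\ge0}2^{p(i+j)}\mathbb P(M_2\ge2^{i+j})^{1/2}<\infty$. Splitting according to $2^j\le[Y]<2^{j+1}$ and using Potter's bounds,
$$\mathbb P([X][Y]^\gamma>t)\le\sum_{j\ge0}\mathbb P\big(M_2\ge t\,2^{(1-\gamma)j-1}\big)^{1/2}=o(r(t)).$$
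The case $\gamma=0$ gives $q_X(n)=o(t_n)$. For large $n$ we then have $m_X(n)\le\mathbb E([X]\wedge t_n)=o(t_n/n)$, by (A.1). ∎

Let $L_n:=2n^{-1}\sum_{i\le n}\psi(Z_i)$.

**Lemma 3.** *Assume (C2). Then, up to errors $o_P(a_n)$,*
$$\begin{aligned}\tilde\kappa-\kappa&=\kappa_U-\kappa=L_n,\\ \hat\kappa-\kappa&=L_n+n^{-1}\,\overline{|X||Y|},\\ \kappa^*-\kappa&=L_n+n^{-1}\big(\,\overline{|X||Y|}-\overline{|X|}\cdot\overline{|Y|}\,\big).\end{aligned}$$
*If the tail condition for $T_n$ holds, then $T_n-\kappa=L_n+o_P(a_n)$.*

*Proof.* Fix $p\in(1/2,\theta)$ so close to $\theta$ that $2/p<2+1/\theta$.

*Step 1: the estimate $\hat\kappa$.* Lemmas 2 and A.1(b) give $\|\bar\xi\|^2+\|\bar\eta\|^2=o_P(a_n)$. Also $\|\bar\zeta\|=O_P(1)$. So by (3.3),
$$\hat\kappa=\|\bar\zeta\|^2+o_P(a_n)=\kappa+L_n+\|\bar\zeta-\Delta\|^2+o_P(a_n).$$
Put $\omega:=\phi(X)\otimes\phi(Y)$ and $\Omega:=\bar\omega-\mathbb E\omega$. Then
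$$\bar\zeta-\Delta=\Omega-\bar\xi\otimes\nu_2-\nu_1\otimes\bar\eta .$$
With $\chi:=\langle\phi(Y),\nu_2\rangle\phi(X)$ we have $\langle\Omega,\bar\xi\otimes\nu_2\rangle=\langle\bar\chi-\mathbb E\chi,\bar\xi\rangle$. Since $K(y,y')\le[y]^{1-p}[y']^p$, we have $\|\chi\|^2\le C[X][Y]^{2-2p}$, where $2-2p<1$. By Lemmas 2 and A.1(b), this inner product is $o_P(a_n)$. The same holds for $\langle\Omega,\nu_1\otimes\bar\eta\rangle$. Hence $\|\bar\zeta-\Delta\|^2=\|\Omega\|^2+o_P(a_n)$.

Now expand $\|\Omega\|^2=n^{-2}\sum_{i,j}\langle\omega_i-\mathbb E\omega,\omega_j-\mathbb E\omega\rangle$. Since $0\le\langle\omega_1,\omega_2\rangle\le M_2$, Lemma A.1(c) shows that the terms with $i\ne j$ contribute $o_P(a_n)$. The variable $\|\omega-\mathbb E\omega\|^2-|X||Y|$ is integrable, so the diagonal contributes $n^{-1}\overline{|X||Y|}+O_P(1/n)$. As $1/n=o(a_n)$, this proves the expansion of $\hat\kappa$.

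*Step 2: the other estimates.* Put $R_n:=\overline{[X][Y]}+\overline{[X]}\cdot\overline{[Y]}$. Subadditivity of $t\mapsto t^p$ gives $\sum_i[X_i][Y_i]=O_P(n^{1/p})$. Thus $R_n=O_P(n^{2/p-2})$, and $n^{-2}R_n=o_P(a_n)$ by the choice of $p$. Also $|A_3|\le A_2\le CR_n$ and $\mathbb E|A_4|\le(\mathbb E\|e_{12}\|)^2<\infty$. Lemma 1 therefore gives, up to errors $o_P(a_n)$,
$$\tilde\kappa=\kappa_U,\qquad \hat\kappa=\kappa_U+\frac{A_3}n,\qquad \kappa^*=\kappa_U+\frac{2A_3}n-\frac{A_2}{2n}.\tag{4.2}$$
Write $K^X_{ij}=K(X_i,X_j)$ and $K^Y_{ij}=K(Y_i,Y_j)$. Then
$$\begin{aligned}\|e_{12}\|^2&=(|X_1|+|X_2|-2K^X_{12})(|Y_1|+|Y_2|-2K^Y_{12}),\\ \langle e_{12},e_{13}\rangle&=(|X_1|-K^X_{12}-K^X_{13}+K^X_{23})(|Y_1|-K^Y_{12}-K^Y_{13}+K^Y_{23}).\end{aligned}$$
Expand these products. By (3.2), each term containing a factor $K^Y$ is bounded by a constant times $[X_i][Y_i]^{1-p}[Y_j]^p$ or $[X_i][Y_j]^{1/2}[Y_k]^{1/2}$, with distinct indices. Its average is therefore $O_P(1)\,\overline{[X][Y]^{1-p}}$, which is $o_P(na_n)$ by Lemmas 2 and A.1(a). Terms containing $K^X$ are treated symmetrically. Finally, $\operatorname{av}|X_i||Y_j|=\overline{|X|}\cdot\overline{|Y|}+O(R_n/n)$. Hence
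$$A_3=\overline{|X||Y|}+o_P(na_n),\qquad A_2=2\,\overline{|X||Y|}+2\,\overline{|X|}\cdot\overline{|Y|}+o_P(na_n).$$
Together with (4.2) and Step 1, this gives all the expansions.

*Step 3: the last assertion.* Under (C1), Lemma A.1(a) gives $\overline{|X||Y|}=o_P(na_n)$. For any integer $k\ge1$, truncation at $q_X(kn)$ and Markov's inequality give $\mathbb P\big(\overline{[X]}>k\,m_X(kn)\big)\le2/k$, and likewise for $Y$. Since $k$ is arbitrary and $na_n$ is regularly varying,
$$\text{(C3) implies}\quad \overline{|X|}\cdot\overline{|Y|}=o_P(na_n).\tag{4.3}$$
This completes the proof. ∎

### 4.3 Necessity of (C2)

Call a sequence of random variables $W_n$ *light* if, for some $c,C>0$,
$$\limsup_n\mathbb P(|W_n|>u)\le Ce^{-cu^2}\qquad\text{for all }u>0.$$
A sequence with a normal limit, degenerate or not, is light. Sums of light sequences are light, and so are their multiples by bounded deterministic sequences.

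Let $(Z_i')$ be an independent copy of $(Z_i)$. Let $(\epsilon_i)$ be i.i.d. fair signs, independent of both. Put $Z_i^\epsilon:=Z_i$ if $\epsilon_i=1$, and $Z_i^\epsilon:=Z_i'$ otherwise. Then $Z^\epsilon$ is again an i.i.d. sample from the law of $Z$. For a statistic $S$ and a finite set $J$ of indices, let $\operatorname{osc}_JS$ be the maximum minus the minimum of $S(Z^{\epsilon'})$, over all $\epsilon'$ that agree with $\epsilon$ outside $J$.

**Lemma 4.** *Let $S_n$ be statistics and let $c,C>0$. Suppose that for each integer $\ell\ge2$ there are random sets $J=J_{n,\ell}$ of at most $2\ell$ indices, determined by $(Z_i,Z_i')_{i\ge1}$, such that*
$$\limsup_n\mathbb P(\operatorname{osc}_JS_n\ge c\ell)\ge\ell^{-C\ell}.$$
*Then $S_n-b_n$ is not light for any constants $b_n$.*

*Proof.* Condition on both samples and on the signs outside $J$. If $\operatorname{osc}_JS_n\ge c\ell$, then one of the at most $4^\ell$ equally likely sign patterns on $J$ gives $|S_n-b_n|\ge c\ell/2$. Thus
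$$\mathbb P(\operatorname{osc}_JS_n\ge c\ell)\le4^\ell\,\mathbb P(|S_n-b_n|\ge c\ell/2).$$
Lightness would give $\ell^{-C\ell}\le C'4^\ell e^{-c'\ell^2}$ for all $\ell$, which is false. ∎

Next we partition the sample space. The support of $Z$ contains points $(x^0,y^0)$ and $(x^1,y^1)$ with $x^0\ne x^1$ and $y^0\ne y^1$. To see this, take two support points with different $x$. If they have the same $y$, then any support point with another $y$ differs from one of them in both coordinates.

Choose $\beta\in(0,1]$ such that, for all $x$ and $y$,
$$\max_{\iota=0,1}|x-x^\iota|\ge\beta[x],\qquad \max_{\iota=0,1}|y-y^\iota|\ge\beta[y].$$
Put
$$B_\iota:=\{(x,y):|x-x^\iota|\le\beta/8,\ |y-y^\iota|\le\beta/8\},\qquad \alpha:=\min_\iota\mathbb P(Z\in B_\iota)>0,\qquad \delta:=\alpha^2\beta/32 .$$

For $i\ge0$, divide the shell $\{2^i\le[x]<2^{i+1}\}$ into Borel sets of diameter at most $\delta2^i$, their number being bounded in $i$. Do the same for $y$. A *cell of type $(i,j)$* is a product $Q$ of a piece of the $i$th shell for $x$ and a piece of the $j$th shell for $y$. Its *weight* is $w(Q):=2^{i+j}$, and we write $P(Q):=\mathbb P(Z\in Q)$. The number of cells of each type is bounded by a constant.

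To each cell we attach a set $B(Q)\in\{B_0,B_1\}$. If $i\ge j$, fix a point $(x,y)\in Q$ and take $B(Q):=B_\iota$, where $|y-y^\iota|\ge\beta2^j$. If $i<j$, do the same with the roles of $x$ and $y$ interchanged.

The next lemma is deterministic. For a function of $z_1,\dots,z_n$, the operator $D_i$ gives its value minus its value with $z_i$ replaced by $z_i'$.

**Lemma 5.** *There are positive constants $\tau,w_0,n_0$ with the following property. Let $n\ge n_0$, let $Q$ be a cell of weight $w\ge w_0$, and let $z_1,z_2\in Q$ and $z_1',z_2'\in B(Q)$. Suppose that each of $B_0,B_1$ contains at least a fraction $\alpha/2$ of $z_3,\dots,z_n$, and that*
$$\frac1{n-2}\sum_{k\ge3}\Big(1\wedge\frac{[x_k]+[y_k]}{\sqrt w}\Big)\le\tau .$$
*Then $D_1D_2T_n\ge\delta w/(2n^2)$.*

*Proof.* Let $Q$ have type $(i,j)$, and put $s=2^i$, $u=2^j$. By symmetry assume $s\ge u$, so that $s\ge\sqrt w$. The indices $k,l$ range over $3,\dots,n$. By hypothesis, $\operatorname{av}(s\wedge[x_k])\le\tau s$.

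Let $y',y''$ be $y$-coordinates of points of $B(Q)$. They lie at distance at least $3\beta u/4$ from $y_1$ and $y_2$, while $|y_1-y_2|\le\beta u/8$ and $|y'-y''|\le\beta/4$. So (3.1) gives
$$\Gamma(y_1,y';y_2,y'')\ge\beta u/2.\tag{4.4}$$
For all $k,l$, (3.2) gives $\Gamma(y_1,y_k;y_2,y_l)\ge-\delta u$. For large $n$, at least a fraction $\alpha^2/8$ of the pairs $k\ne l$ have both points in $B(Q)$. Therefore
$$\operatorname{av}\Gamma(y_1,y_k;y_2,y_l)\ge\alpha^2\beta u/16-\delta u=\delta u.\tag{4.5}$$
Also, for large $w$, (3.1) shows that $\Gamma_0:=\Gamma(x_1,x_1';x_2,x_2')$ lies in $[s/2,Cs]$.

We have
$$D_1e_{1k}=(\phi(x_1)-\phi(x_1'))\otimes(\phi(y_1)-\phi(y_k))+(\phi(x_1')-\phi(x_k))\otimes(\phi(y_1)-\phi(y_1')).$$
It follows, whether or not $k=l$, that
$$\begin{aligned}\langle D_1e_{1k},D_2e_{2l}\rangle={}&\Gamma_0\,\Gamma(y_1,y_k;y_2,y_l)+\Gamma(x_1,x_1';x_2',x_l)\,\Gamma(y_1,y_k;y_2,y_2')\\&+\Gamma(x_1',x_k;x_2,x_2')\,\Gamma(y_1,y_1';y_2,y_l)+\Gamma(x_1',x_k;x_2',x_l)\,\Gamma(y_1,y_1';y_2,y_2').\end{aligned}$$
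Put $\rho_{kl}:=u\,\{(s\wedge[x_k])+(s\wedge[x_l])\}$, so that $u\le\rho_{kl}\le 2w$ and $\operatorname{av}\rho_{kl}\le2\tau w$. By (3.2), the second and third terms are at most $C\rho_{kl}$ in absolute value. In the fourth term, the first factor is at least $-1$ by (3.2), and the second lies in $[0,Cu]$ by (4.4) and (3.2). Hence
$$\langle D_1e_{1k},D_2e_{2l}\rangle\ge\Gamma_0\,\Gamma(y_1,y_k;y_2,y_l)-C\rho_{kl}.\tag{4.6}$$
For each of the four choices of the first two observations, (3.2) also gives
$$|\langle e_{12},e_{kl}\rangle|\le C\rho_{kl},\qquad |\langle e_{12},e_{1k}\rangle|+|\langle e_{12},e_{2k}\rangle|+\|e_{12}\|^2\le Cw.$$

Only terms containing both indices 1 and 2 survive $D_1D_2$. Using (4.5) and (4.6), we obtain
$$\begin{aligned}n(n-1)D_1D_2A_4&=\operatorname{av}\big\{8\langle D_1e_{1k},D_2e_{2l}\rangle+4D_1D_2\langle e_{12},e_{kl}\rangle\big\}\ge(4\delta-C\tau)w,\\ n(n-1)D_1D_2A_3&=2\operatorname{av}\big\{\langle D_1e_{1k},D_2e_{2k}\rangle+D_1D_2\langle e_{12},e_{1k}+e_{2k}\rangle\big\}\ge-Cw,\end{aligned}$$
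and $n(n-1)|D_1D_2A_2|\le Cw$. The result follows from (3.4), on taking $\tau$ small and $n_0$ large. ∎

We need one more estimate. Let $\pi_{ij}$ be the probability that $Z$ lies in a cell of type $(i,j)$. Put
$$\pi^+_{ij}:=\mathbb P([X]\ge2^i,[Y]\ge2^j),\qquad v_k:=\Big(\sum_{i+j=k}\pi_{ij}^2\Big)^{1/2}.$$
If $M_2\ge2^{k+2}$, then both $Z_1$ and $Z_2$ lie in $\{[x]\ge2^i,[y]\ge2^j\}$ for some $i,j\ge0$ with $i+j=k$. By Minkowski's inequality,
$$v_{k+2}\le\mathbb P(M_2\ge2^{k+2})^{1/2}\le\Big(\sum_{i+j=k}(\pi^+_{ij})^2\Big)^{1/2}\le\sum_{l\ge0}(l+1)v_{k+l}.\tag{4.7}$$
By Potter's bounds, (C2) is therefore equivalent to $v_k=o(r(2^k))$.

**Lemma 6.** *If $(T_n-b_n)/a_n$ is light, then (C2) holds.*

*Proof.* It suffices to prove that
$$n^2\sum_{w(Q)\ge t_n}P(Q)^2\to0.\tag{4.8}$$
Indeed, given $k$, let $n$ be the largest integer with $t_n\le2^k$. Then $r(2^k)\sim1/n$. Since the number of cells of each type is bounded, (4.8) gives $v_k=o(1/n)$.

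Suppose that the left side of (4.8) is bounded away from zero along a subsequence, and let $n$ run through it. Fix $\ell\ge2$. Call two distinct indices $i,i'$ *matched* if $Z_i,Z_{i'}\in Q$ and $Z_i',Z_{i'}'\in B(Q)$ for some cell $Q$ with $w(Q)\ge t_n$. For these cells put $p_Q:=P(Q)\,\mathbb P(Z\in B(Q))\ge\alpha P(Q)$.

Form $\ell$ disjoint blocks of $h=\lfloor n/\ell\rfloor$ indices. For large $n$, the number $N$ of matched pairs in a block has mean $\mu=\binom h2\sum p_Q^2\ge c/\ell^2$. Since the cells are disjoint and $\sum p_Q^3\le(\sum p_Q^2)^{3/2}$,
$$\mathbb EN^2\le\mu^2+\mu+h^3\sum p_Q^3\le\mu^2+\mu+8\mu^{3/2}.$$
Thus $\mathbb P(N>0)\ge\mu^2/\mathbb EN^2\ge(1\wedge\mu)/10$. With probability at least $(c/\ell^2)^\ell$, every block contains a matched pair. On this event let $J$ be the union of the first matched pairs of the blocks. Otherwise let $J=\emptyset$.

We have $\mathbb E\big(1\wedge t_n^{-1/2}([X]+[Y])\big)\to0$. So, by Markov's inequality and the law of large numbers, outside an event of probability $o(1)$ the hypotheses of Lemma 5 hold for each selected pair and for all sign patterns on $J$. Here we use that changing $2\ell$ observations alters the relevant averages by only $O(\ell/n)$.

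Regard $T_n(Z^\epsilon)$ as a function $f$ of the signs in $J$. By (3.4) it is a multilinear polynomial of degree at most four. For a selected pair, the coefficient of $\epsilon_i\epsilon_{i'}$ is one quarter of the average of $D_iD_{i'}T_n$ over the other signs in $J$. By Lemma 5 it is at least $\delta a_n/8$.

Let $f_\pm$ be the average of $f$ over the patterns with $\epsilon_i=\pm\epsilon_{i'}$ in every selected pair. A monomial has average $(\pm1)^m$ if its index set is a union of $m$ selected pairs, and has average zero otherwise. Since $m\le2$, the difference $f_+-f_-$ is twice the sum of the $\ell$ coefficients above. Hence
$$\operatorname{osc}_JT_n\ge f_+-f_-\ge\ell\delta a_n/4 .$$
Lemma 4, applied to $T_n/a_n$, gives a contradiction. ∎

### 4.4 Necessity of (C1) and (C3)

The expansions of Lemma 3 are now available. Their additional terms could in principle be cancelled by $L_n$. We rule this out by comparing two sample sizes.

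Split a sample of size $2n$ into two halves. Let $T_n^{(1)},T_n^{(2)}$ be the estimates computed from them. Let $G_1,G_2$ be the sums of $|X_i|$ over the halves, let $H_1,H_2$ be the sums of $|Y_i|$, and put $\Pi_n:=\sum_{i\le2n}|X_i||Y_i|$. Under (C2), Lemma 3 gives
$$T_{2n}-\tfrac12\big(T_n^{(1)}+T_n^{(2)}\big)=-\frac{S_n}{8n^2}+o_P(a_n),$$
because the linear terms cancel exactly. Here
$$S_n:=\begin{cases}2\Pi_n&\text{for }\hat\kappa,\\ 2\Pi_n-n^{-1}\{G_1(3H_1-H_2)+G_2(3H_2-H_1)\}&\text{for }\kappa^*.\end{cases}$$
Consequently, if $(T_n-b_n)/a_n$ is light, then (C2) holds and
$$S_n/t_n-b_n'\ \text{ is light for some constants }b_n'.\tag{4.9}$$

**Lemma 7.** *If $(\hat\kappa-b_n)/a_n$ is light, then (C1) holds.*

*Proof.* Suppose that $n\mathbb P(|X||Y|>t_n)$ is bounded away from zero along a subsequence. Split the indices into $\ell$ blocks as before. With probability at least $(c/\ell)^\ell$, each block contains an index with $|X_i||Y_i|>t_n$ and $Z_i'\in B_0$. Choose one from each block to form $J$. Then $\operatorname{osc}_J\Pi_n\ge\ell(t_n-C)$, and Lemma 4 contradicts (4.9).

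Hence $\mathbb P(|X||Y|>t)=o(r(t))$. By Lemma 2 the same is true of $|X|$ and $|Y|$. Since $[X][Y]=1+|X|+|Y|+|X||Y|$, (C1) follows. ∎

**Lemma 8.** *If $(\kappa^*-b_n)/a_n$ is light, then (C3) and (C1) hold.*

*Proof.* Write $q=q_X(n)$ and $m=m_Y(n)$. We first show that $qm=o(t_n)$. Suppose instead that $qm\ge c_0t_n$ along a subsequence, with $c_0>0$. By Lemma 2, $m\to\infty$ and $q/n\to\infty$ along it.

Let $E_n:=\{[x]\ge q,\ [y]\le m/16\}$. By (4.1) and (C2), for large $n$,
$$\mathbb P(Z\in E_n)\ge\frac1n-\mathbb P(M_2\ge qm/16)^{1/2}\ge\frac1{2n}.$$
Fix $\ell\ge2$. With probability at least $(c/\ell)^{2\ell}$, each half contains $\ell$ *odd* indices with $Z_i\in E_n$ and $Z_i'\in B_0$. On this event let $J$ consist of $\ell$ such indices from each half. Otherwise let $J=\emptyset$.

The sum of $[Y_i^\epsilon]\wedge q_Y(n)$ over the $n$ *even* indices has mean $nm$. Its variance is at most $nq_Y(n)m\le n^2m^2$, because $m\ge q_Y(n)/n$. By the Paley–Zygmund inequality it is at least $nm/2$ with probability at least $1/8$. This event is independent of the preceding one. On it, for large $n$, we have $H_1+H_2\ge nm/2-n\ge nm/4$ for every sign pattern on $J$.

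Work on the intersection of the two events. Start from the pattern that uses $Z_i'$ for all $i\in J$, and let $G_1,G_2,H_1,H_2$ refer to this pattern. Suppose that $H_1\ge H_2$; the other case is symmetric. Then $3H_1-H_2\ge nm/4$.

Switch the $\ell$ selected observations in the first half to $Z_i$, and let $\Sigma\ge\ell(q-1)$ be the sum of their $|X_i|$. For large $n$ the resulting increments satisfy
$$dG_1=\Sigma+O(\ell),\qquad |dH_1|\le\ell m,\qquad d\Pi_n\le m\Sigma/16 .$$
By Lemmas 2 and A.1(a), $G_1+G_2\le\sum_{i\le2n}(|X_i|+|X_i'|)=o_P(t_n)$. Also $t_n=o(n^2)=o(nq)$. Therefore
$$\begin{aligned}dS_n&=2\,d\Pi_n-n^{-1}\big\{dG_1(3H_1-H_2)+dH_1(3G_1-G_2)+3\,dG_1\,dH_1\big\}\\&\le\frac{m\Sigma}8-\frac{m\,dG_1}4+\frac{3\ell m(G_1+G_2+dG_1)}n=-\Big(\frac18+o_P(1)\Big)m\Sigma .\end{aligned}$$
Apart from an event of probability $o(1)$, this gives $\operatorname{osc}_JS_n\ge c_0\ell t_n/10$. Lemma 4 contradicts (4.9). Thus $q_X(n)m_Y(n)=o(t_n)$, and by symmetry $m_X(n)q_Y(n)=o(t_n)$.

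Now $0\le m_X(2n)-m_X(n)\le q_X(2n)/n$, and likewise for $Y$. Hence
$$m_X(2n)m_Y(2n)-m_X(n)m_Y(n)\le\frac{q_X(2n)m_Y(2n)+m_X(2n)q_Y(2n)}n=o(na_n).$$
Sum this along the powers of two. Since $na_n$ is regularly varying with positive index and $m_Xm_Y$ is nondecreasing, we obtain (C3).

Finally, (4.3) and Lemma 3 give $\kappa^*-\hat\kappa=o_P(a_n)$. So Lemma 7 applies, and (C1) holds. ∎

### 4.5 Proof of Theorems 2 and 3

If $(T_n-b_n)/a_n$ has a normal limit, possibly degenerate, then it is light. By Lemmas 6, 7 and 8, the tail condition for $T_n$ holds. We may therefore assume that condition in both directions of both theorems. Lemma 3 then gives
$$\frac{T_n-\kappa}{a_n}=\frac2{na_n}\sum_{i=1}^n\psi(Z_i)+o_P(1),$$
where the $\psi(Z_i)$ are i.i.d. with mean zero. Theorem 2 follows from Theorem A.2(a). Theorem 3 follows from Theorem A.2(b) with $c_n=na_n/2$. Its last assertion holds because $na_n^2\sim4v(na_n)$ is slowly varying. ∎

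## 5 Moment conditions, limiting variance and examples

In this section "asymptotically normal" means that statement (i) of Theorem 2 holds.

### 5.1 Sharp moment conditions

**Corollary 1.** *(a) If $\mathbb E([X][Y])^{2/3}<\infty$, then $\hat\kappa$, $\tilde\kappa$ and $\kappa_U$ are asymptotically normal.*

*(b) Let $p_1,p_2>0$. If $1/p_1+1/p_2\le3/2$ and $\mathbb E|X|^{p_1}+\mathbb E|Y|^{p_2}<\infty$, then all four estimates are asymptotically normal. If $1/p_1+1/p_2>3/2$, there are real variables with these moments for which none of the four is.*

*Proof.* (a) Condition (C1) is immediate. From $0\le K(x,x')\le[x]^{1/3}[x']^{2/3}$ we get $|h_1(x,x')|\le C[x]^{1/3}[x']^{2/3}$, and likewise for $h_2$. Hence $|\psi(x,y)|\le C([x][y])^{1/3}$, and $\mathbb E\psi^2<\infty$.

(b) In the first case, Hölder's inequality gives the hypothesis of (a). One of $p_1,p_2$ exceeds 1, so one of $m_X,m_Y$ is bounded. The other is $o(\sqrt n)$ by Lemma 2, so (C3) holds.

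In the second case, choose $\gamma_i\in(0,1/p_i)$ with $\gamma_1+\gamma_2=3/2$. Let $X=U^{-\gamma_1}$ and $Y=U^{-\gamma_2}$, with $U$ uniform on $(0,1)$. Then $\mathbb P(M_2>t)\ge t^{-4/3}$ for $t\ge1$, so (C2) fails. ∎

In particular, marginal moments of order $4/3$ suffice under arbitrary dependence. To guarantee the hypothesis of Theorem 1 one needs order 4, and the Hilbert space central limit theorem needs order 2.

### 5.2 The limiting variance

Put $g_{ij}:=2^{2(i+j)/3}\pi_{ij}$, with $\pi_{ij}$ as in Section 4.3.

**Theorem 4.** *If $\mathbb E|X|+\mathbb E|Y|<\infty$, then*
$$\mathbb E\psi^2<\infty\iff\sum_{i,j\ge0}g_{ij}^3<\infty\iff\mathbb EM_3^2<\infty .$$

*Proof.* Let
$$g^+_{ij}:=2^{2(i+j)/3}\pi^+_{ij}=\sum_{k,l\ge0}2^{-2(k+l)/3}g_{i+k,j+l}.$$
By Minkowski's inequality, $\|g\|_3\le\|g^+\|_3\le C\|g\|_3$ in $\ell^3$. Also $\mathbb EM_3^2\asymp\sum4^{i+j}(\pi_{ij}^+)^3=\|g^+\|_3^3$. This proves the second equivalence.

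Since $0\le\mathbb EK(x,X)\le\mathbb E|X|$, the function $h_1-K$ is bounded, and so is $h_2-K$. Hence
$$\psi=\Psi+O(1),\qquad\text{where }\Psi(x,y):=\mathbb E\big[(1+K(x,X))(1+K(y,Y))\big].\tag{5.1}$$
If $x,x'$ lie in the same piece of the $i$th shell, then $1+K(x,x')=\frac12([x]+[x']-|x-x'|)\ge2^{i-1}$. Therefore
$$\Psi\ge w(Q)P(Q)/4\quad\text{on every cell }Q.\tag{5.2}$$
Since the number of cells of each type is bounded, this gives $\mathbb E\Psi(Z)^2\ge c\|g\|_3^3$.

Conversely, for $x$ in the $i$th shell,
$$1+K(x,X)\le[x]\wedge[X]\le2\sum_{k=0}^i2^k1\{[X]\ge2^k\}.$$
So on cells of type $(i,j)$,
$$\Psi\le4\cdot2^{(i+j)/3}\sum_{k=0}^i\sum_{l=0}^j2^{-(k+l)/3}g^+_{i-k,j-l}.$$
The inequalities of Hölder and Minkowski now give $\mathbb E\Psi(Z)^2\le C\|g\|_3\|g^+\|_3^2\le C\|g\|_3^3$. ∎

To use Theorem 2 for confidence intervals, the variance must be positive and must be estimated. Define
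$$\hat\sigma^2:=\frac4n\sum_{i=1}^n\Big(\frac1n\sum_{j=1}^n\hat h_{1,ij}\hat h_{2,ij}-\hat\kappa\Big)^2 .$$

**Theorem 5.** *(a) If $\hat\kappa$ is asymptotically normal, then $\hat\sigma^2\to4\,\mathbb E\psi^2$ in probability.*

*(b) Let $X,Y$ be real valued, with a joint density and $\mathbb EM_1^{1/2}<\infty$. If they are dependent, then $\mathbb E\psi^2>0$.*

**Remark 5.1.** Nandy, Weihs and Drton (2016) prove a nondegeneracy result of this kind for the Bergsma–Dassios sign covariance. The last step in the proof of (b) recovers a characterization of independence due to Hoeffding (1948) and Yanagimoto (1970).

*Proof of Theorem 5.* (a) The inner average in $\hat\sigma^2$ equals $\langle\hat\zeta_i,\hat\Delta\rangle$, where $\hat\zeta_i:=(\xi_i-\bar\xi)\otimes(\eta_i-\bar\eta)$. It differs from $\psi(Z_i)+\kappa$ by
$$\langle\hat\zeta_i-\zeta_i,\hat\Delta\rangle+\langle\zeta_i,\hat\Delta-\Delta\rangle.\tag{5.3}$$
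By Theorem 2, (C1) holds and $\mathbb E\psi^2<\infty$. Each of $\|\xi\|^2,\|\eta\|^2,\|\zeta\|^2$ is at most $C[X][Y]$. By Lemma A.1, their sample means are $o_P(n^{1/2})$, while $\|\bar\xi\|^2$, $\|\bar\eta\|^2$ and $\|\hat\Delta-\Delta\|^2$ are $o_P(n^{-1/2})$. Thus the mean square of (5.3) over $i$ is $o_P(1)$. The claim follows from $\hat\kappa\to\kappa$ in probability and the law of large numbers.

(b) Suppose that the increment of a Borel function $H$ over every rectangle $R$ equals $\int_Rg$, with $g$ locally integrable. We claim that $g=0$ almost everywhere on $\{H=0\}$. Let $z$ be a density point of this set and a Lebesgue point of $g$. The points $z'\in z+[0,\rho]^2$ for which some corner of $z'+[0,\rho]^2$ lies outside the set have measure $o(\rho^2)$. So for small $\rho$ one of these squares has $\int g=0$. Letting $\rho\to0$ gives $g(z)=0$.

Let $f$ be the joint density, and $f_1,f_2$ its marginals. By (3.3), the increment of $\psi$ over $R$ is $\int_R\Delta$. The increment of $\Delta=F_{12}-F_1F_2$ is $\int_R(f-f_1f_2)$. If $\mathbb E\psi^2=0$, two applications of the claim give first $\Delta=0$ and then $f=f_1f_2$, almost everywhere on $\{f>0\}$. Both $f$ and $f_1f_2$ integrate to one, so they agree almost everywhere. Hence $X$ and $Y$ are independent. ∎

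### 5.3 Examples

By Theorem 2, asymptotic normality of $\kappa^*$ implies that of $\hat\kappa$, which implies that of $\tilde\kappa$. Neither implication can be reversed.

**Example 1.** Fix $\gamma>1/3$. For $k=5,25,125,\dots$ and integers $i\in[2k/5,3k/5]$, put mass $c\,2^{-2k/3}k^{-\gamma}$ at $(2^i,2^{k-i})$, with $c$ small. Put the remaining mass at the origin. Both means are finite, since $3/5<2/3$. For these $k$ and $s=1,2,3$,
$$\sum_{i+j=k}g_{ij}^s\asymp k^{1-s\gamma},$$
and the sum vanishes for all other $k\ge1$. Theorem 4 gives $\mathbb E\psi^2<\infty$. By (5.1) and (5.2), $\psi(Z)$ is unbounded, so $\mathbb E\psi^2>0$.

At rate $\sqrt n$, (C1) is equivalent to $\sum_{i+j=k}g_{ij}\to0$. By (4.7), (C2) is equivalent to $\sum_{i+j=k}g_{ij}^2\to0$. So there are three regimes.

- If $\gamma>1$, all four estimates are asymptotically normal.
- If $1/2<\gamma\le1$, then $\tilde\kappa$ and $\kappa_U$ are, but $\hat\kappa$ and $\kappa^*$ are not.
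- If $1/3<\gamma\le1/2$, none of them is.

The last regime shows that finite means and $0<\mathbb E\psi^2<\infty$ do not suffice, even for the unbiased estimate. In particular, the variance hypothesis displayed in Edelmann, Terzer and Richards (2022, Theorem 4.1) must be read together with some further integrability assumption.

**Example 2.** Let $\mathbb P(V>t)=t^{-3/4}$ for $t\ge1$. Let $Z$ equal $(V,0)$ or $(0,V)$ according to an independent fair coin. Then $[X][Y]=1+V$, so $\hat\kappa$ is asymptotically normal by Corollary 1(a), although both means are infinite. But $m_X(n)m_Y(n)\asymp n^{2/3}$, so $\kappa^*$ is not asymptotically normal.

**Example 3.** Let $X=U^{-\gamma_1}$ and $Y=U^{-\gamma_2}$, with $U$ uniform, $\gamma_1,\gamma_2\in(0,1)$ and $\gamma_1+\gamma_2=3/2$. By (5.1),
$$\psi(Z)=\int_0^1(U\vee u)^{-3/2}\,du+O(1)=3U^{-1/2}+O(1),$$
so $v(t)\sim18\log t$. Also $\mathbb P(M_1>t)\asymp t^{-2/3}$, and the means are finite. Theorem 3 therefore applies with $a_n=6\sqrt{(\log n)/n}$. For all four estimates,
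$$\sqrt{n/\log n}\,(T_n-\kappa)\xrightarrow{D}N(0,36).$$

## 6 Discussion

We have replaced the moment hypothesis of Theorem 1 by conditions that are necessary and sufficient. They show that the estimates, which are interchangeable for light tails, respond differently to heavy tails. Apart from the variance condition, $\tilde\kappa$ and $\kappa_U$ are disturbed only by pairs of large observations. A single observation with a large product $|X||Y|$ disturbs $\hat\kappa$. The estimate $\kappa^*$ is also disturbed by large values of $X$ and $Y$ that occur in different observations.

We have not described the non-normal limits that may arise when the conditions fail. Theorem 3 also leaves out normings that are not regularly varying, and normings of index $-1$, which belong to the independent case. These would be natural subjects for further work.

## Appendix A. Regular variation and sums

We use three standard facts on regular variation: Potter's bounds, Karamata's theorem, and the existence of asymptotic inverses, which provides $r$. See Bingham, Goldie and Teugels (1987, Section 1.5). Let $\rho$ be regularly varying with index $-b<0$. Potter's bounds give, for $0<b'<b$,
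$$\rho(\lambda t)\le C\lambda^{-b'}\rho(t)\qquad\text{for all }\lambda\ge1\text{ and all large }t.$$
If $V\ge0$ and $\mathbb P(V>t)=o(\rho(t))$, then integration by parts and Karamata's theorem give
$$\mathbb E[V^s;V\le t]=o(t^s\rho(t))\ \ (s>b),\qquad \mathbb E[V^s;V>t]=o(t^s\rho(t))\ \ (0<s<b).\tag{A.1}$$

**Lemma A.1.** *Let $a_n,t_n,r$ be as in Section 4.1. All sums are over i.i.d. copies.*

*(a) If $V\ge0$ and $\mathbb P(V>t)=o(r(t))$, then $\sum_{i\le n}V_i=o_P(t_n)$.*

*(b) If $\chi$ takes values in a separable Hilbert space and $\mathbb P(\|\chi\|^2>t)=o(r(t))$, then $\|\bar\chi-\mathbb E\chi\|^2=o_P(a_n)$.*

*(c) Let $f$ be symmetric with $\mathbb P(|f(Z_1,Z_2)|>t)=o(r(t)^2)$, and put*
$$f^\circ(z,z'):=f(z,z')-\mathbb Ef(z,Z)-\mathbb Ef(Z,z')+\mathbb Ef(Z_1,Z_2).$$
*Then $\sum_{i\ne j}f^\circ(Z_i,Z_j)=o_P(t_n)$.*

*Proof.* We use (A.1), $1/2<\theta<1$ and $r(t_n)\sim1/n$.

(a) We have $n\mathbb P(V>t_n)\to0$ and $n\mathbb E[V;V\le t_n]=o(t_n)$.

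(b) Split $\chi$ according to whether $\|\chi\|^2\le t_n$. The centered sample mean of the bounded part has expected squared norm $o(t_n/n^2)$. That of the other part has expected norm $o(t_n^{1/2}/n)$.

(c) Write $f=f_1+f_2$, where $f_1=f\,1\{|f|\le t_n\}$. By orthogonality, $\mathbb E(\sum f_1^\circ)^2\le2n^2\mathbb Ef_1^2=o(t_n^2)$. Also $\mathbb E|\sum f_2^\circ|\le4n^2\mathbb E|f_2|=o(t_n)$. ∎

**Theorem A.2** (classical; see Feller, 1971, Sections IX.8 and XVII.5). *Let $V_i$ be i.i.d. real variables with mean zero.*

*(a) The sequence $n^{-1/2}\sum_{i\le n}V_i-b_n$ has a normal limit, possibly degenerate, for some $b_n$ if and only if $\mathbb EV_1^2<\infty$.*

*(b) Let $c_n\to\infty$. Then $c_n^{-1}\sum_{i\le n}V_i-b_n\xrightarrow{D}N(0,1)$ for some $b_n$ if and only if $v(t)=\mathbb E[V_1^2;|V_1|\le t]$ is slowly varying and $nv(c_n)\sim c_n^2$.*

*In both cases one may take $b_n=0$.*
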